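# THE PRICE OF LINEAR INDEPENDENCE IN NONLINEAR MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

The minimax algorithm of Hu and Hu selects its constraints by a determinant test and needs linear independence at every point. We ask how robustly this condition can be enforced on an arbitrary problem by adding constants in $[0,\delta]$ to its $m$ functions. Fix the dimension $n$ and work on the unit cube. If the derivatives of orders $1$ to $n+1$ are bounded by one, random Gumbel constants make the test succeed everywhere, with any prescribed probability below one, for all tolerances up to order $(\delta/\log m)^{2n}$. With two such derivatives, all $\varepsilon$-active sets have at most $n+k$ elements for $\varepsilon$ up to order $(\delta/\log m)^{1+n/(2k)}$. For small failure probability, both orders are optimal among constants chosen without looking at the functions. For the best problem-dependent constants, the worst-case number of points with $n+1$ active functions, in the class with two bounded derivatives, has exact order $(\delta^{-1}\log\min\{m,1/\delta\})^{n/2}$.

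## 1. INTRODUCTION

Consider the minimax problem

$$\min\{F(x)\mid x\in\mathbb R^n\},\qquad F(x)=\max\{f_j(x),\ j\in I\},\quad I=\{1,\dots,m\}.\tag{1.1}$$

When $m$ is large, as in discretised design problems, a sequential quadratic programming method should put only a few functions into each subproblem (see [16]). Hu and Hu [10] use a pivoting operation for this purpose. It halves a tolerance $\varepsilon$ until the vectors $(\nabla f_j,-1)$ of the $\varepsilon$-active functions have Gram determinant at least $\varepsilon$. Their analysis assumes

**(LI)** at every point, the vectors $(\nabla f_j,-1)$ of the active functions are linearly independent,

and rests on the resulting positive, but unquantified, lower bound for $\varepsilon$ [10, Lemma 2.1]. Without (LI), the operation need not terminate.

Adding constants $b_j\in[0,\delta]$ to the $f_j$ changes no gradient and changes $F$ by at most $\delta$. This suggests a question. *How large a pivoting tolerance can be bought with an error $\delta$, and how many active sets are then left?*

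By Sard's theorem, almost every such shift gives (LI) for sufficiently smooth data; see Spingarn and Rockafellar [13]. Bolte, Hochart and Pauwels [5] count the exceptional diagonal shifts for the Mangasarian–Fromovitz condition in semialgebraic programs. Hatano [9] studies the opposite problem of destroying linear independence at a prescribed point. These results give no uniform tolerance. Yomdin's quantitative Sard theorem [15] can be applied to each subset of at most $n+2$ functions, but summing over the subsets costs a power of $m$. Exponentially distributed shifts have been used to separate near ties in graph decomposition [12] and along simplex paths [11, 3]. For the counting problem, the closest result is that of Arya, Arya, da Fonseca and Mount [1]. Strengthening Dudley's theorem [8], they approximate a convex body of unit diameter in $\mathbb R^{n+1}$ within $\delta$ by a freely chosen polytope with $O(\delta^{-n/2})$ faces, removing a logarithm from an earlier bound.

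In this paper the given nonlinear, possibly nonconvex, functions are kept, and the estimates hold at all points of a cube simultaneously. Under the derivative bounds (A1) and (A2) below, we obtain the three orders stated in the abstract, together with matching examples. In particular, Dudley's exponent $n/2$ survives for nonlinear functions, but here the logarithm cannot be removed.

The main observation is that the determinant tested in [10] is also the squared Jacobian in a Kac–Rice formula for ties (see [2] for such formulas). The classical link between Gumbel variables and the log-sum-exp function (see [4]) then allows the Cauchy–Binet formula to sum over all subsets at once, with no loss in $m$.

Section 2 describes the shifted algorithm. Section 3 bounds the number and size of the active sets, and Section 4 treats the determinant test. Section 5 gives the worst-case examples, and Section 6 concludes.

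## 2. ALGORITHM

Let $\Omega=[0,1]^n$, $m\ge2$, $0<\delta\le 1/2$ and $\Lambda=\log\min\{m,1/\delta\}$. For $b\in\mathbb R^m$ and $S\subseteq I$, write

$$g_j=\nabla f_j,\qquad F_b=\max_j(f_j+b_j),\qquad M_S(x)=\left(\binom{g_j(x)}{-1},\ j\in S\right),$$

$$I_b(x,\varepsilon)=\{j\in I: f_j(x)+b_j\ge F_b(x)-\varepsilon\}.$$

We call $b$ a *$\delta$-shift* if $\max_j b_j-\min_j b_j\le\delta$. In that case a minimiser of $F_b$ minimises $F$ to within $\delta$, and $I_b(x,\varepsilon)\subseteq I_0(x,\varepsilon+\delta)$.

Throughout, $k\ge1$ is an integer. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $n$ and $k$. We use two assumptions.

**(A1)** The $f_j$ are of class $C^2$, with $\|\nabla f_j\|\le1$ and $\|\nabla^2f_j\|\le1$ on $\Omega$.

**(A2)** The $f_j$ are of class $C^{n+1}$, and their derivatives of orders $1,\dots,n+1$ have operator norm at most $1$ on $\Omega$.

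**REMARK 1.** (A2) implies (A1). Any sufficiently smooth problem on a cube can be scaled to satisfy them. Neither excludes degeneracy; for example, the functions may coincide.

The pivoting operation of [10] at $x$ halves $\varepsilon$ until

$$\det\big(M_S(x)^TM_S(x)\big)\ge\varepsilon\quad\text{for }S=I_b(x,\varepsilon).\tag{2.1}$$

We study three quantities.

- The *pivoting margin* $\bar\varepsilon(b)$ is the infimum of the $\varepsilon>0$ for which (2.1) fails at some $x\in\Omega$.
- The *gap* $\gamma_k(b)$ is the infimum of the $\varepsilon>0$ for which $|I_b(x,\varepsilon)|>n+k$ at some $x\in\Omega$.
- The *vertex number* $V(b)$ is the number of $x\in\Omega$ with $|I_b(x,0)|\ge n+1$.

If $\bar\varepsilon(b)>0$, then (LI) holds on $\Omega$ for the shifted problem. Moreover, at points of $\Omega$ the operation terminates, and no halving produces a tolerance below $\bar\varepsilon(b)/2$.

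A *Gumbel shift of scale $\sigma$* has independent components with $\Pr(b_j\le t)=\exp(-e^{-t/\sigma})$.

**LEMMA 2.1.** *Let $0<\theta<1$ and $\sigma=\delta/(2\log(2m/\theta))$. A Gumbel shift of scale $\sigma$ is a $\delta$-shift with probability at least $1-\theta$.*

**PROOF:** For $t>0$ we have $\Pr(|b_j|>\sigma t)\le e^{-t}+\exp(-e^t)\le2e^{-t}$. Take $t=\log(2m/\theta)$ and sum over $j$. ∎

The following is the algorithm of [10], preceded by one random draw.

**ALGORITHM G.** Parameters: $\delta$, $\theta\in(0,1/2)$, $\alpha\in(0,1/2)$, $\beta\in(0,1)$.

**STEP 0.** Draw $b$ with the scale $\sigma$ of Lemma 2.1. Set $\varepsilon_{-1}=\delta$, $x^{-2}=x^{-1}=x^0$ and $\nu=0$.

**STEP 1.** Apply the pivoting operation at $x^\nu$, starting from $\varepsilon_{\nu-1}$, to obtain $\varepsilon_\nu$ and $I_\nu=I_b(x^\nu,\varepsilon_\nu)$.

**STEP 2.** For a positive definite matrix $H_\nu$, let $(z_\nu,d^\nu)$ minimise $z+\frac12d^TH_\nu d$ subject to
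$$f_j(x^\nu)+b_j+g_j(x^\nu)^Td-F_b(x^\nu)\le z,\qquad j\in I_\nu .$$
Stop if $d^\nu=0$.

**STEP 3.** Compute the correction $\tilde d^\nu$ of [10]. We use only its property $\|\tilde d^\nu\|\le\|d^\nu\|$.

**STEP 4.** Set $x^{\nu+1}=x^\nu+td^\nu+t^2\tilde d^\nu$ for the first $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$F_b(x^{\nu+1})\le\max_{i=0,1,2}F_b(x^{\nu-i})-\alpha t(d^\nu)^TH_\nu d^\nu .$$
Increase $\nu$ and return to Step 1.

## 3. NUMBER AND SIZE OF THE ACTIVE SETS

In Sections 3 and 4, unless stated otherwise, $b$ is a Gumbel shift of scale $\sigma\in(0,1]$. Put

$$w_j=e^{f_j/\sigma},\quad Z=\sum_jw_j,\quad p_j=\frac{w_j}Z,\quad \bar g=\sum_jp_jg_j,\quad G=\sum_jp_j(g_j-\bar g)(g_j-\bar g)^T.\tag{3.1}$$

Write $p_S=\prod_{j\in S}p_j$, so that $\sum_{|S|=s}p_S\le1/s!$. With $u=e^{-z/\sigma}$, the distribution function and the density of $f_j(x)+b_j$ at $z$ are

$$e^{-w_ju}\qquad\text{and}\qquad\sigma^{-1}w_ju\,e^{-w_ju}.\tag{3.2}$$

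**LEMMA 3.1.** *Let $h_j$, $j\in I$, be $C^1$ functions on a closed cube $Q$ of dimension $r\ge0$. Let $G^h$ be the $r\times r$ matrix formed from them as in (3.1). Given $\eta\ge0$ and an integer $s\ge0$, let $X$ count the triples $(x,T,U)$ such that*

- *$x\in Q$, and $T,U\subseteq I$ are disjoint, with $|T|=r+1$ and $|U|=s$;*
- *$h_j(x)+b_j$ equals $\max_i(h_i(x)+b_i)$ for $j\in T$, and is within $\eta$ of this maximum for $j\in U$.*

*Then, with $\kappa=e^{\eta/\sigma}-1$,*
$$\mathbb EX\le\binom{r+s}r\sqrt{r!}\;\kappa^s\sigma^{-r}\int_Q\sqrt{\det G^h}\,dx.$$
*Here $0^0=1$, and the integral is $1$ when $r=0$.*

**PROOF:** In this proof $w_j$, $Z$, $p_j$ and $M_T$ are formed from the $h_j$. Fix $T$ and $U$. The functions in $T$ tie at $x$ with value $z$ exactly when $(x,z)$ is a preimage of $(b_j)_{j\in T}$ under the map
$$(x,z)\mapsto(z-h_j(x))_{j\in T}.$$
The Jacobian of this map is $|\det M_T(x)|$.

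By (3.2), an index outside $T\cup U$ has value at most $z$ with probability $e^{-w_ju}$. An index in $U$ has value in $[z-\eta,z]$ with probability
$$e^{-w_ju}(1-e^{-\kappa w_ju})\le\kappa w_ju\,e^{-w_ju}.$$
Condition on $(b_j)_{j\in T}$ and apply the area formula. The contribution of $(T,U)$ to $\mathbb EX$ is at most

$$\int_Q\int_{\mathbb R}\frac{\kappa^s|\det M_T|}{\sigma^{r+1}}\prod_{j\in T\cup U}(w_ju)\;e^{-Zu}\,dz\,dx=\frac{(r+s)!\,\kappa^s}{\sigma^{r}}\int_Qp_Tp_U|\det M_T|\,dx,$$

where we used $|dz|=\sigma\,du/u$. The Cauchy–Binet formula and a Schur complement give

$$\sum_{|T|=r+1}p_T(\det M_T)^2=\det\sum_jp_j\binom{\nabla h_j}{-1}\binom{\nabla h_j}{-1}^{T}=\det G^h.$$

Hence $\sum_Tp_T|\det M_T|\le(\det G^h/r!)^{1/2}$ by the Cauchy–Schwarz inequality. Together with $\sum_Up_U\le1/s!$, this proves the lemma. ∎

The next lemma is the source of the exponent $n/2$.

**LEMMA 3.2.** *Suppose that (A1) holds. Let $E$ be a section of $\Omega$ obtained by fixing $n-r$ coordinates, and let $G_E$ be the principal submatrix of $G$ for the free coordinates. Then*
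$$\int_E\sqrt{\det(G_E+\sigma\,\mathrm{Id})}\,dx\le(4\sigma)^{r/2}.$$

**PROOF:** Let $\Psi=\sigma\log Z+\|x\|^2$. Then $\nabla\Psi=\bar g+2x$ and
$$\nabla^2\Psi=\sum_jp_j\nabla^2f_j+\sigma^{-1}G+2\,\mathrm{Id}\succeq\sigma^{-1}(G+\sigma\,\mathrm{Id}).$$
So $\Psi|_E$ is strongly convex, and its gradient maps $E$ injectively into $[-1,3]^r$. Therefore $\int_E\det\nabla^2(\Psi|_E)\le4^r$. Since $E$ has unit volume, the Cauchy–Schwarz inequality finishes the proof. ∎

**THEOREM 3.1.** *If (A1) holds, then $\mathbb EV(b)\le(4n/\sigma)^{n/2}$ for every $m$.*

**PROOF:** Apply Lemma 3.1 with $Q=\Omega$, $h_j=f_j$ and $s=0$, and then Lemma 3.2. ∎

Near ties need a further argument, because they need not occur near a vertex. Let $N_K(\varepsilon)$ be the number of $K$-element sets that are contained in $I_b(x,\varepsilon)$ for some $x\in\Omega$.

**THEOREM 3.2.** *Suppose that (A1) holds, $K\ge1$ and $0<\varepsilon\le\sigma/(9K^2)$. Then*
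$$\mathbb EN_K(\varepsilon)\le4\left(\frac{1024\,n}\sigma\right)^{n/2}\left(\frac{6K\varepsilon}\sigma\right)^{K-n-1}.$$

**PROOF:** Divide $\Omega$ into $q^n$ equal closed cubes, where $q=\lceil\frac12\sqrt{n/\varepsilon}\,\rceil\le\sqrt{n/\varepsilon}$. On each such cube $B$, let $h_j$ be the linearisation of $f_j$ at the centre. Every point of $B$ is within $\sqrt\varepsilon$ of the centre, so

$$|f_j-h_j|\le\varepsilon/2,\qquad\|g_j-\nabla h_j\|\le\sqrt\varepsilon\qquad\text{on }B.\tag{3.3}$$

Let $S\subseteq I_b(x,\varepsilon)$, with $|S|=K$ and $x\in B$. Consider the pointed polyhedron
$$\{(y,z):y\in B,\ z\ge h_j(y)+b_j\text{ for all }j\in I\}.$$
On it, every term of the affine function $\sum_{j\in S}(z-h_j(y)-b_j)$ is nonnegative. By (3.3), the minimum of this function is at most $2K\varepsilon$, and it is attained at a vertex $(y,z)$.

Let $Q$ be the face of $B$ that has $y$ in its relative interior, and let $r=\dim Q$. At least $r+1$ of the constraints $z\ge h_j(y)+b_j$ are tight. Choose a set $T$ of $r+1$ of them, and put $U=S\setminus T$.

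The triple $(y,T,U)$ is counted in Lemma 3.1, with $\eta=2K\varepsilon$ and $K-r-1\le s\le K$. Each triple arises from at most $\binom{r+1}{K-s}$ sets $S$, and these binomial coefficients sum over $s$ to at most $2^{r+1}$. Put $t=3K\varepsilon/\sigma$. Then $\kappa\le t\le1$, so $\kappa^s\le t^{K-r-1}$. Also $\binom{r+s}r\le2^{r+K}$. Hence

$$\mathbb EN_K(\varepsilon)\le\sum_{r=0}^n2^{2r+K+1}n^{r/2}t^{K-r-1}\sigma^{-r}\sum_{(B,Q):\,\dim Q=r}\int_Q\sqrt{\det G^h_Q}\,dx,\tag{3.4}$$

where $G^h_Q$ is the principal submatrix, for the directions of $Q$, of the matrix $G^h$ on $B$.

By (3.3), the weights formed from the $h_j$ are at most $e^{\varepsilon/\sigma}p_j$. A covariance matrix is bounded by the second moment about any point, so
$$G^h\preceq e^{\varepsilon/\sigma}\sum_jp_j(\nabla h_j-\bar g)(\nabla h_j-\bar g)^T\preceq2e^{\varepsilon/\sigma}(G+\varepsilon\,\mathrm{Id})\preceq3(G+\sigma\,\mathrm{Id}).$$

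The pairs $(B,Q)$ with $\dim Q=r$ fall into $\binom nr(2q)^{n-r}$ groups, each of which tiles a section $E$. By Lemma 3.2, each group contributes at most $(12\sigma)^{r/2}$ to the inner sum in (3.4). Thus
$$\mathbb EN_K(\varepsilon)\le2^{K+1}t^{K-n-1}\big(4\sqrt{12n/\sigma}+2qt\big)^n.$$
Finally, $qt\le\sqrt{n/\sigma}$ and $4\sqrt{12}+2<16$, which give the stated bound. ∎

**COROLLARY 3.1.** *Suppose that (A1) holds and $0<\theta<1$. With probability at least $1-\theta$,*
$$\gamma_k(b)\ge\frac{(\theta/4)^{1/k}}{9(n+k+1)^2}\;\sigma\left(\frac\sigma{1024\,n}\right)^{n/(2k)}.$$

**PROOF:** Take $K=n+k+1$ and let $\varepsilon$ be the right-hand side. If $\gamma_k(b)<\varepsilon$, then $N_K(\varepsilon)\ge1$. Theorem 3.2 gives $\mathbb EN_K(\varepsilon)\le\theta$. ∎

**REMARK 2.** For $k=n$ the bound has order $\sigma^{3/2}n^{-5/2}$. So active sets of size $2n$ are available with a tolerance that is polynomial in all parameters, whereas size $n+1$ costs the exponent $1+n/2$. Taking $K\le n+1$ in Theorem 3.2 gives a further conclusion. Over all $x\in\Omega$ and all final tolerances at most $\sigma/(9(n+1)^2)$, the expected number of different sets that the pivoting operation can return is at most $C\sigma^{-n/2}$.

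## 4. THE PIVOTING MARGIN

For an $l\times n$ matrix $A$, put $J(A)=\sqrt{\det AA^T}$. This is the Euclidean norm of the vector of $l\times l$ minors. So $J$ is Lipschitz on bounded sets, and it vanishes if $l>n$.

The first lemma is a form of Yomdin's polynomial Sard estimate, and its application to Taylor polynomials also follows his method [15]. We use two published facts.

- A semialgebraic family of surjections has a semialgebraic family of right inverses. Semialgebraic maps do not increase dimension, and the boundary of a semialgebraic subset of $\mathbb R^l$ has dimension less than $l$ [7, Chapters 4 and 6].
- For a semialgebraic family of subsets of a fixed ball, there is a constant $C'$ such that each member of dimension at most $l$ is covered by $C's^{-l}$ balls of radius $s$, for every $s\in(0,1]$ [15, Chapter 5]. In particular, these members have uniformly bounded $l$-dimensional measure.

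**LEMMA 4.1.** *Let $1\le l\le n+1$, $A\ge1$ and $0<t\le A$. Let $P:\mathbb R^n\to\mathbb R^l$ be a polynomial map of degree at most $n$, with coefficients bounded by $A$. Put*
$$D=\{\xi\in[-\tfrac12,\tfrac12]^n:J(P'(\xi))\le t\}.$$
*Then the $t$-neighbourhood of $P(D)$ has volume at most $C(n,A)\,t$.*

**PROOF:** The sets concerned are uniformly bounded, so we may assume $t\le1$. Regard $t$ and the coefficients of $P$ as the parameters of a family. The two facts give a semialgebraic set $D'\subseteq D$ with $P(D')=P(D)$, of dimension at most $l$ and of uniformly bounded $l$-dimensional measure.

On the $l$-dimensional smooth strata of $D'$, the Jacobian of $P$ is at most $J(P')\le t$. The area formula gives $\operatorname{vol}P(D)\le Ct$. The rest of the neighbourhood lies within $t$ of the boundary of $P(D)$. That boundary is covered by $Ct^{1-l}$ balls of radius $t$, so this part also has volume at most $Ct$. ∎

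**LEMMA 4.2.** *Let $y\in\Omega$, let $S=\{j_0,\dots,j_l\}$, and put $v=(b_{j_0}-b_{j_i})_{i=1}^l$. For every Borel set $W\subseteq\mathbb R^l$,*
$$\Pr\big(S\subseteq I_b(y,2\sigma),\ v\in W\big)\le e^{4l+4}\,l!\,\sigma^{-l}p_S(y)\operatorname{vol}W.$$

**PROOF:** Let $z=f_{j_0}(y)+b_{j_0}$ and $u=e^{-z/\sigma}$. On the event in question, all shifted values at $y$ are at most $z+2\sigma$, and those with index in $S$ are at least $z-2\sigma$.

By (3.2), an index outside $S$ meets its condition with probability $\exp(-e^{-2}w_ju)$. An index in $S$ has density at most $\sigma^{-1}e^2w_ju\exp(-e^{-2}w_ju)$ on the allowed interval. For fixed $z$, the values with indices $j_1,\dots,j_l$ lie in a translate of $-W$. So the probability is at most
$$\operatorname{vol}W\int_{\mathbb R}\prod_{j\in S}(\sigma^{-1}e^2w_ju)\,\exp(-e^{-2}Zu)\,dz,$$
which equals the stated bound. ∎

**THEOREM 4.1.** *If (A2) holds, then for every $m$ and every $\varepsilon>0$,*
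$$\Pr\big(\bar\varepsilon(b)<\varepsilon\big)\le C\,\varepsilon^{1/(2n)}/\sigma,$$
*where $C$ depends only on $n$. Thus $\bar\varepsilon(b)\ge c(\theta\sigma)^{2n}$ with probability at least $1-\theta$.*

**PROOF:** We may assume $\varepsilon^{1/(2n)}\le\sigma/(2\sqrt n)$, since otherwise the bound is trivial. Divide $\Omega$ into cubes of side $\rho=1/\lfloor\varepsilon^{-1/(2n)}\rfloor$. Then
$$\varepsilon^{1/(2n)}\le\rho\le2\varepsilon^{1/(2n)}\le\sigma/\sqrt n.$$

Suppose that (2.1) fails at $x$ for some tolerance $\varepsilon'<\varepsilon$. Let $S=I_b(x,\varepsilon')$ if this set has at most $n+2$ elements, and otherwise let $S$ be any $n+2$ of its elements. In both cases $\det(M_S^TM_S)<\varepsilon$. A single column has Gram determinant at least one, so $S=\{j_0<\dots<j_l\}$ with $1\le l\le n+1$.

Put $\psi=(f_{j_i}-f_{j_0})_{i=1}^l$. Subtracting column $j_0$ from the other columns preserves the Gram determinant. The new columns have last entry zero, so column $j_0$ is at distance at least one from their span. Hence
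$$J(\psi'(x))^2\le\det(M_S^TM_S)\le\rho^{2n}.$$

Let $B$ be a cube containing $x$, and let $y$ be its centre. Since $\|x-y\|\le\sigma/2$ and $\varepsilon\le\sigma$, we have $S\subseteq I_b(y,2\sigma)$. Moreover, the vector $v$ of Lemma 4.2 lies in the compact set
$$W=\{v':\|v'-\psi(x')\|_\infty\le\rho^{2n}\text{ for some }x'\in B\text{ with }J(\psi'(x'))\le\rho^n\}.$$
This set depends on $B$ and $S$, but not on $b$.

Let $P$ be the Taylor polynomial of degree $n$, at $0$, of the map $\xi\mapsto(\psi(y+\rho\xi)-\psi(y))/\rho$. By (A2), its coefficients are bounded by $C$, and it approximates this map and its first derivative to within $C\rho^n$ on $[-\frac12,\frac12]^n$. Since $\rho^{2n-1}\le\rho^n$, the set $(W-\psi(y))/\rho$ lies in the neighbourhood described in Lemma 4.1, with $t=C\rho^n$. Thus $\operatorname{vol}W\le C\rho^{l+n}$.

Now apply Lemma 4.2, and sum over the $\rho^{-n}$ cubes and over all $S$, using $\sum_{|S|=l+1}p_S(y)\le1$. This gives
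$$\Pr(\bar\varepsilon(b)<\varepsilon)\le C\sum_{l=1}^{n+1}(\rho/\sigma)^l\le C\rho/\sigma.\qquad∎$$

If the shift may depend on the functions, the number $m$ can be capped.

**THEOREM 4.2.** *If (A1) holds, there is a $\delta$-shift $b$ with*
$$V(b)\le C(\Lambda/\delta)^{n/2},\qquad\gamma_k(b)\ge c(\delta/\Lambda)^{1+n/(2k)}.$$
*If (A2) holds, one may require in addition that $\bar\varepsilon(b)\ge c(\delta/\Lambda)^{2n}$.*

**PROOF:** Choose one maximising index at each point of a $(\delta/8)$-net of $\Omega$. This gives a set $I'$ with $|I'|\le\min\{m,(C/\delta)^n\}$ and $\max_{j\in I'}f_j\ge F-\delta/4$ on $\Omega$.

Give the functions in $I'$ a Gumbel shift of scale $\sigma=\delta/(4\log(10|I'|))\ge c\delta/\Lambda$. Apply Lemma 2.1 (with $\delta/2$), Theorem 3.1 with Markov's inequality, Corollary 3.1 and, under (A2), Theorem 4.1. Allow each a failure probability of $1/5$. Some outcome then satisfies all the conclusions.

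Translate this outcome so that its components lie in $[\delta/2,\delta]$, and set $b_j=0$ outside $I'$. Then $F_b\ge F+\delta/4$ on $\Omega$, so no index outside $I'$ is $\varepsilon$-active for $\varepsilon<\delta/4$. The bounds for the subfamily therefore carry over, after decreasing $c$ if necessary. ∎

To state the consequence for Algorithm G, we make one more assumption.

**(A3)** The set $\{x:F(x)\le F(x^0)+\delta\}$ lies in $[\frac14,\frac34]^n$, and $a\,\mathrm{Id}\preceq H_\nu\preceq a'\,\mathrm{Id}$ for all $\nu$, where $a>0$.

**THEOREM 4.3.** *Suppose that (A2) and (A3) hold, and let $0<\tau\le1$. With probability at least $1-2\theta$, Algorithm G is well defined and reaches, within*
$$C\big(\tau^{-3}+\tau^{-1}(\theta\sigma)^{-2n}\big)$$
*iterations, a point $x$ at which some convex combination of the $g_j(x)$, $j\in I_0(x,2\delta)$, has norm at most $a'\tau$. Here $C$ depends only on $n,a,\alpha,\beta$. Condition (LI) is not assumed.*

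**PROOF:** With the stated probability, $b$ is a $\delta$-shift and $\bar\varepsilon(b)\ge c(\theta\sigma)^{2n}$. Step 4 keeps $F_b(x^\nu)\le F_b(x^0)$, so the iterates stay in $[\frac14,\frac34]^n$. Hence $\varepsilon_\nu\ge\mu:=\min\{\delta,\bar\varepsilon(b)/2\}$.

Drop the iteration index. The optimality conditions of Step 2 show that $-Hd$ is a convex combination of the $g_j$, $j\in I_\nu\subseteq I_0(x,2\delta)$, and that $z\le-d^THd$. In particular, $\|d\|\le1/a$ and $d^THd\le\|d\|$.

For $t\le\min\{1,a/8\}$ the trial point lies in $\Omega$. There, the value of $f_j+b_j$ is at most
$$F_b(x)+tz+t^2\|d\|+2t^2\|d\|^2\quad(j\in I_\nu),\qquad F_b(x)-\mu+2t\|d\|\quad(j\notin I_\nu).$$
So every $t\le c\min\{\|d\|,\mu/\|d\|\}$ is accepted, where $c$ may now depend on $a,\alpha,\beta$. As long as $\|d\|>\tau$, the maximum of the last three values of $F_b$ therefore falls by at least $c\min\{\tau^3,\mu\tau\}$ every three iterations. Since $F_b$ varies by at most $\sqrt n$ on $\Omega$, an iterate with $\|d\|\le\tau$ occurs within the stated number of steps. ∎

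## 5. WORST-CASE EXAMPLES

A *$K$-colouring* is a map $\chi:I\to\{0,1,\dots,K\}$, where $0$ means uncoloured. We call it *$\lambda$-balanced* for $b$ if all colours $1,\dots,K$ occur and the numbers
$$B_i=\max\{b_j:\chi(j)=i\},\qquad 1\le i\le K,$$
differ from each other by at most $\lambda$. The first lemma explains the logarithm.

**LEMMA 5.1.** *Let $m\ge2K$, $L=\lfloor\log_2(m/K)\rfloor$ and $c_K=\frac12(8K)^{-K}$. There are a random $K$-colouring and a list of at most $m!\,2^m$ events, each of probability at least $c_K$, with the following property. For every $\delta$-shift $b$, one of the events implies that the colouring is $(2\delta/L)$-balanced for $b$.*

**PROOF:** Choose $i$ uniformly from $\{0,\dots,L-1\}$. Then colour the indices independently, giving each nonzero colour the probability $1/(K2^{i+1})$.

Given $b$, rank the indices by decreasing $b_j$. Let block $i$ consist of the ranks in $(K2^i,K2^{i+1}]$, and split it into $K$ consecutive parts of size $2^i$. The oscillations of $b$ on the $L$ blocks sum to at most $\delta$. So at least half of the blocks are *narrow*, meaning that the oscillation is at most $2\delta/L$.

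Consider the event that block $i$ is narrow and that exactly $K$ of the first $K2^{i+1}$ ranks are coloured, with colour $l$ occurring in part $l$ of block $i$ for each $l$. Its probability is at least
$$\tfrac12(2K)^{-K}(1-2^{-i-1})^{K2^{i+1}}\ge c_K.$$
On this event all the $B_l$ are attained in one narrow block. The event depends on $b$ only through the ranking and the set of narrow blocks. ∎

**LEMMA 5.2.** *There is $\delta_0=\delta_0(n,k)>0$ such that the following hold for $\delta\le\delta_0$ and $0<\lambda\le2\delta$. In each part, $b$ ranges over all $\delta$-shifts.*

(i) *For each $(n+1)$-colouring there are affine functions satisfying (A2) such that $\bar\varepsilon(b)\le(2\lambda)^{2n}$ whenever the colouring is $\lambda$-balanced for $b$.*

(ii) *For each $(n+k+1)$-colouring there are functions satisfying (A1) such that $\gamma_k(b)\le C\lambda^{1+n/(2k)}$ whenever the colouring is $\lambda$-balanced for $b$.*

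(iii) *There is an integer $q\ge c\delta^{-n/2}$ with the following property. For any list of $q$ $(n+1)$-colourings, there are functions satisfying (A1) such that $V(b)\ge c\,\omega\lambda^{-n/2}$ whenever a fraction $\omega$ of the list is $\lambda$-balanced for $b$.*

**PROOF:** (i) Let $f_j=2\lambda(x_i-\frac12)$ if $j$ has colour $i\in\{1,\dots,n\}$. Let $f_j=0$ if $j$ has colour $n+1$, and $f_j=-\delta$ if $j$ is uncoloured. At the point of $\Omega$ given by
$$x_i=\tfrac12+(B_{n+1}-B_i)/(2\lambda),$$
one function of each colour is active. These functions have Gram determinant $(2\lambda)^{2n}$, and any larger set has Gram determinant zero. So (2.1) fails for every $\varepsilon>(2\lambda)^{2n}$.

Parts (ii) and (iii) use one construction. Fix a smooth function $\varphi:\mathbb R^n\to[0,1]$ that equals one on $[-\frac14,\frac14]^n$ and has support in $(-\frac12,\frac12)^n$. For a cube $D$, let $\xi_D(x)$ be $x$ minus the centre of $D$, divided by the side of $D$.

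Let $A$ be a large constant. Divide $\Omega$ into $q$ equal *large* cubes, with side between $4A\sqrt\delta$ and $8A\sqrt\delta$. In each large cube $D$, divide the region $\|\xi_D\|_\infty\le\frac14$ into equal *small* cubes, with a common side between $A\sqrt\lambda$ and $2A\sqrt\lambda$. Then $q\ge c\delta^{-n/2}$, and there are $N\ge c\lambda^{-n/2}$ small cubes in all.

Give each large cube $D$ a colouring $\chi_D$. For part (ii), also give each small cube $E$ a vector $o_E\in[-\lambda,\lambda]^k$. On $D$, put $f_j=0$ if $\chi_D(j)=0$. If $\chi_D(j)=i\ge1$, put

$$f_j=\delta\varphi(\xi_D)+\sum_{E\subset D}\varphi(\xi_E)\,u_{E,i},\qquad u_{E,i}=\begin{cases}4\lambda(\xi_E)_i,&i\le n,\\0,&i=n+1,\\(o_E)_{i-n-1},&i>n+1.\end{cases}$$

These functions are smooth, and (A1) holds if $A$ is large enough.

Suppose that $\chi_D$ is $\lambda$-balanced. Then each small cube $E\subset D$ contains a point $x_E$ with
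$$(\xi_E)_i=(B_{n+1}-B_i)/(4\lambda)\in[-\tfrac14,\tfrac14],\qquad i\le n.$$
At $x_E$, the largest shifted value of each colour $i\le n+1$ is $\delta+B_{n+1}$, and no uncoloured function exceeds this value.

(iii) Assign the $q$ given colourings to the large cubes. Each point $x_E$ is then a vertex, so $V(b)\ge\omega N$.

(ii) Use the given colouring in every large cube. Choose the $o_E$ to be $\zeta$-dense in $[-\lambda,\lambda]^k$ in the maximum norm, where $\zeta=2\lambda N^{-1/k}$. At $x_E$, the largest shifted value of a colour $i>n+1$ is $\delta+B_i+(o_E)_{i-n-1}$. For some $E$, all these values are within $\zeta$ of $\delta+B_{n+1}$. Then $|I_b(x_E,2\zeta)|\ge n+k+1$, and so $\gamma_k(b)\le2\zeta\le C\lambda^{1+n/(2k)}$. ∎

**THEOREM 5.1.** *Let $m\ge2(n+k+1)$, and let $\delta$ be sufficiently small in terms of $n$ and $k$.*

(i) *There is a problem satisfying (A1) for which every $\delta$-shift has $V(b)\ge c(\Lambda/\delta)^{n/2}$.*

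(ii) *For every probability distribution on $\delta$-shifts, there is a problem satisfying (A2) with*
$$\Pr\big(\bar\varepsilon(b)\le C(\delta/\log m)^{2n}\big)\ge c,$$
*and there is a problem satisfying (A1) with*
$$\Pr\big(\gamma_k(b)\le C(\delta/\log m)^{1+n/(2k)}\big)\ge c.$$

(iii) *There is a problem satisfying (A2) for which every $\delta$-shift has $\bar\varepsilon(b)\le(2\delta)^{2n}$. There is a problem satisfying (A1) for which every $\delta$-shift has $\gamma_k(b)\le C\delta^{1+n/(2k)}$.*

**PROOF:** (i) Let $K=n+1$ and $m'=\min\{m,\lfloor\delta^{-1/4}\rfloor\}\ge2K$. Apply Lemma 5.1 to the first $m'$ indices, and leave the others uncoloured. Then $\lambda=2\delta/L\le C\delta/\Lambda$.

Draw $q$ independent colourings, with $q$ as in Lemma 5.2 (iii). By Chernoff's inequality, the probability that some listed event occurs fewer than $c_Kq/2$ times is at most
$$m'!\,2^{m'}\exp(-c_Kq/8).$$
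This is less than one for small $\delta$, because $m'\le\delta^{-1/4}$ and $q\ge c\delta^{-1/2}$. So there is a single list of colourings such that, for every $\delta$-shift, a fraction at least $c_K/2$ of the list is $\lambda$-balanced. Apply Lemma 5.2 (iii).

(ii) Take $K=n+1$ or $K=n+k+1$, and draw the colouring of Lemma 5.1 independently of $b$. By Fubini's theorem, some fixed colouring is $(2\delta/L)$-balanced with probability at least $c_K$. Since $L\ge c\log m$, Lemma 5.2 (i) and (ii) give the two claims.

(iii) A colouring that uses every colour is $\delta$-balanced for every $\delta$-shift. Apply Lemma 5.2 (i) and (ii) with $\lambda=\delta$. ∎

## 6. CONCLUDING REMARKS

Removing degeneracy by changing constants goes back to Charnes [6]. We have determined what this device achieves for the pivoting operation of [10], in fixed dimension and on a cube. Among shifts drawn without knowledge of the functions, and for a small fixed failure probability, the Gumbel shift attains the optimal margin $(\delta/\log m)^{2n}$ under (A2) and the optimal gap $(\delta/\log m)^{1+n/(2k)}$ under (A1). Theorems 4.2 and 5.1 (i) give the exact worst-case order $(\Lambda/\delta)^{n/2}$ of the vertex number under (A1), even for the best problem-dependent shift.

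For problem-dependent shifts, the exponents of the margin and the gap are also exact, but our upper and lower bounds differ by powers of $\Lambda$. We do not know whether these powers are needed. The constant in Theorem 4.1 is not explicit, and we make no claim that the iteration bound of Theorem 4.3 is optimal.
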